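\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}

\title{Second-order Optimality Conditions for Semilinear Parabolic Time-Optimal Control Problems with Singular Switching Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
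\maketitle

\noindent{\bf Abstract.} {\small We study time-optimal control of semilinear parabolic equations in dimension two or three, with smooth data, a uniformly regular mixed constraint and finitely many final constraints. The sufficient conditions of Khanh, Kien and R\"osch require a Legendre--Clebsch condition on the whole cylinder, which excludes the minimum time problem. We show that this condition is needed only where there is a running cost. On the remaining region we assume that the adjoint state $\varphi$ is transversal at the interface and at the final time, and that a weighted integral of $1/|\nabla\varphi|$ over the regular part of the switching surface is finite. For $L^1$-local solutions we extend their necessary condition to displacements of this surface. For problems without running cost we close the gap, assuming transversality and a semicontinuity or simple-zero condition at the final time. Quadratic growth of the violation function in a weighted $L^1$ norm is then equivalent to finiteness of the above integral together with strict positivity of the second variation. No nondegeneracy of the switching surface is assumed away from the final time.}

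\section{Introduction}

Throughout the paper $\Omega\subset\R^N$, $N\in\{2,3\}$, is a bounded domain with boundary $\Gamma$, $\omega$ is an open subset of $\Omega$, $Q_T=\Omega\times(0,T)$ and $1+N/2<p<\infty$. We look for a time $T>0$, a control $u\in L^\infty(Q_T)$ and a state $y\in W^{2,1}_p(Q_T)$ such that
\begin{align}
&J(T,y,u):=\psi_0(T,y(T))+\int_0^T\!\!\int_\omega L(x,t,y,u)\,dxdt\to\inf,\label{P1}\\
(P)\qquad&y_t+Ay+\psi(x,t,y)=u\ \text{ in }Q_T,\quad y=0\ \text{ on }\Gamma\times(0,T),\quad y(0)=y_0,\label{P2}\\
&\psi_i(T,y(T))\le0,\quad i=1,\dots,m,\label{P3}\\
&a\le g(x,t,y,u)\le b\quad\text{a.e. in }Q_T.\label{P4}
\end{align}
Here $a<b$ and $Ay=-\sum_{i,k}\partial_k(a_{ik}(x)\partial_iy)$. Both $\omega=\Omega$ and $\omega=\emptyset$ are allowed. The minimum time problem is the case $\omega=\emptyset$, $\psi_0=T$.

Raymond and Zidani \cite{RZ} proved Pontryagin's principle for time-optimal control of semilinear parabolic equations. Second-order conditions for $(P)$ are due to Khanh, Kien and R\"osch \cite{KKR}. Their Theorem 3.1 states that, at a local solution, the Hessian of the Lagrange function is nonnegative in each critical direction for a suitable multiplier. Their Theorem 3.2 states that strict positivity gives quadratic growth in an $L^\infty$-neighborhood of the control, provided that the Legendre--Clebsch condition
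\begin{equation}\label{LC}
1_\omega L_{uu}+e\,g_{uu}\ge\Lambda_0>0
\end{equation}
holds a.e. in the cylinder, where $e$ is the multiplier of \eqref{P4}. Outside $\omega$ one has $e=\varphi/g_u$, where $\varphi$ is the adjoint state. If $|g_u|$ is bounded below, \eqref{LC} therefore fails near every zero of $\varphi$ outside $\bar\omega$. Since $\varphi$ vanishes on $\Gamma$, it then never holds for the minimum time problem. For that problem the necessary condition is also empty if the multiplier is normal and $\varphi\ne0$ a.e., because the critical cone is $\{0\}$.

For ordinary differential equations the remedy is to vary the switching times \cite{MO}. For partial differential equations, Casas \cite{C} gave sufficient conditions on an extended cone. Casas, Wachsmuth and Wachsmuth \cite{CWW} obtained growth in $L^1$ from the structural assumption
\begin{equation}\label{SA}
|\{|\varphi|\le\eps\}|\le C\eps;
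\end{equation}
see \cite{DJV} for parabolic problems. Closest to our work are \cite{CW,WW}. They give no-gap conditions in which the directions are measures on the switching surface and a surface integral is added to the second variation. The explicit form of these conditions requires a nonvanishing gradient on the whole zero set of $\varphi$ and a second derivative which is continuous on measures. Elliptic equations in higher dimensions are the subject of \cite{W}. Minimum time problems for linear parabolic equations are treated in \cite{BPV} through a condition on the nodal set, and in \cite{KK} through $L^2$-coercivity on an extended cone.

We prove three theorems. Theorem \ref{T1} enlarges the critical cone of \cite{KKR}, for $L^1$-local solutions, by displacements of the switching surface. Theorem \ref{T2} requires a Legendre--Clebsch condition only for $x\in\omega$. On the remaining region it requires transversality of $\varphi$ at the interface with $\omega$ and at the final time, together with
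\begin{equation}\label{Int}
\int_0^{T_*}\!\!\int_{\{x\in\Omega\setminus\bar\omega\,:\ \varphi(x,t)=0,\ \nabla\varphi(x,t)\ne0\}}\frac{{\rm dist}(x,\Gamma)^{2\beta}}{|\nabla\varphi|}\,d\mathcal H^{N-1}dt<\infty,
\end{equation}
where $T_*$ is the reference final time and $0<\beta<2-N/2$. Theorem \ref{T3} concerns $\omega=\emptyset$. Under assumptions on the solution near the final time only, it shows that \eqref{Int} and strict positivity of the enlarged second variation characterize quadratic growth, even if only $T$ and the state are required to be close to the reference ones.

The main new ingredient is Proposition \ref{key}. Outside $\omega$ the adjoint equation is homogeneous, and quantitative unique continuation \cite{EFV} allows us to bound the sublevel sets of $\varphi$ by the integral \eqref{Int}, which involves only the regular zeros. When this integral is finite, singular zeros contribute nothing to the second variation. The weight is needed because \eqref{SA} fails when the switching surface meets $\Gamma$ transversally. A second ingredient is Lemma \ref{weighted}, which compensates for the fact that the heat equation does not map measures into $L^2$. We take the rescaling of time from \cite{RZ,KKR}, the passage from sublevel sets to $L^1$ growth from \cite{CWW}, the surface term and its estimate by duality from \cite{CW,WW}, and the violation function from \cite{MiO}.

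Our data are smoother than those of \cite{KKR}, and we assume $|g_u|\ge g_0>0$ instead of $1/g_u\in L^p$. For such data, Theorem 3.2 of \cite{KKR} is contained in the case $\omega=\Omega$ of Theorem \ref{T2}. We do not close the gap for $\omega\ne\emptyset$. Example \ref{Ex} shows that the assumption at the final time cannot be omitted from Theorem \ref{T3}.

Section 2 collects the tools, including the analysis of the switching surface. Section 3 states the main results and gives examples. Section 4 studies a reduced problem with fixed final time and box constraints. Section 5 completes the proofs.

\section{Related results}

From now on $\Gamma$ is of class $C^3$, and $(a_{ik})$ is symmetric, uniformly elliptic and of class $C^2(\bar\Omega)$. We fix $T_*>0$ and $\beta\in(0,2-N/2)$, and put
\[
Q=Q_{T_*},\qquad Q_\omega=\omega\times(0,T_*),\qquad \rho(x)={\rm dist}(x,\Gamma),\qquad \|\nu\|_\beta=\int_Q\rho^\beta d|\nu|
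\]
for a function or measure $\nu$ on $Q$. For $q\ge1$, $\|\cdot\|_q$ is the $L^q$ norm. The symbol $\nabla$ denotes the gradient in $x$, and $o_\delta$ denotes a bounded quantity which tends to $0$ with $\delta$.

\subsection{Mathematical programming problem}

Let $U$ be a convex subset of a Banach space, $x_*\in U$, and let $G=(G_i)_{i\in I}$ be a finite family of functions of class $C^1$ near $x_*$. Let $\Lambda$ be the set of $\mu\in\R^I_+$ such that $\sum\mu_i=1$ and $\mu\cdot G'(x_*)(x-x_*)\ge0$ for all $x\in U$. We use a standard separation argument in the following form.

\begin{lemma}\label{MP}
Let $U\ni x_n\to x_*$, $\eps_n\to0^+$ and $\mathbf b,\mathbf b'\in\R^I$. Suppose that $\limsup G_i(x_n)/\eps_n^2\le\mathbf b_i$ for all $i$, and that $\mu\cdot\mathbf b<\mu\cdot\mathbf b'$ for all $\mu\in\Lambda$ (which may be empty). Then there are $s\ge0$ and $x\in U$ such that $x_n'=x_n+s\eps_n^2(x-x_n)$ satisfies $\limsup G_i(x_n')/\eps_n^2<\mathbf b'_i$ for all $i$.
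\end{lemma}
\begin{proof}
The vectors $\mathbf b-\mathbf b'+sG'(x_*)(x-x_*)$, with $s\ge0$ and $x\in U$, form a convex set. If it did not meet the open negative orthant, separation would give $\mu\in\Lambda$ with $\mu\cdot(\mathbf b-\mathbf b')\ge0$. Choose $s,x$ for which all components are negative, and note that $G(x_n')=G(x_n)+s\eps_n^2G'(x_*)(x-x_*)+o(\eps_n^2)$.
\end{proof}

\subsection{Linearized state equation}

The Dirichlet heat kernel $k(t,x,x')$ of $A$ is symmetric, positive in $\Omega\times\Omega$ and continuous for $t>0$. For bounded $t$ it satisfies $k+\sqrt t\,|\nabla k|\le Ct^{-N/2}e^{-|x-x'|^2/Ct}$, see \cite[Ch.~IV, Theorem 16.3]{LSU}. Integrating the gradient from the boundary point nearest to $x'$, we find $c_0>0$ such that, for $\xi\in[\frac12,2]$ and $t\le T_*$,
\[
k(\xi t,x,x')\le Ch_t(x,x'),\qquad h_t(x,x'):=\min\{1,\rho(x')/\sqrt t\}\,t^{-N/2}e^{-c_0|x-x'|^2/t}.
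\]
For $\|\nu\|_\beta<\infty$ put
\[
\cK_\xi\nu(x,t)=\int_{\{s<t\}}k(\xi(t-s),x,x')\,d\nu(x',s),\qquad
\cN_\delta\nu(x,t)=\int_{\{t-\delta<s<t\}}h_{t-s}(x,x')\,d|\nu|(x',s),
\]
and $\cN=\cN_{T_*}$. H\"older's inequality gives $\cN\nu\le C\|\nu\|_p$. From $\min\{1,\rho/\sqrt t\}\le\rho^\beta t^{-\beta/2}$, Minkowski's inequality and $\int_\Omega\rho(x)^\beta h_t(x,x')dx\le C\rho(x')^\beta$ we get
\begin{equation}\label{Nest}
\begin{gathered}
\cN\nu\le\cN_\delta\nu+C_\delta\|\nu\|_\beta,\qquad \|\cN_\delta\nu\|_{5/4}\le o_\delta\|\nu\|_\beta,\\
\|\rho^\beta\cN_\delta\nu(T_*)\|_1\le C\|1_{\{t>T_*-\delta\}}\nu\|_\beta.
\end{gathered}
\end{equation}
For $c\in L^\infty(Q)$, the solution of
\begin{equation}\label{lin}
z_t+\xi Az+cz=\nu,\qquad z|_\Gamma=0,\qquad z(0)=0
\end{equation}
is the unique $z\in L^1(Q)$ with $z=\cK_\xi(\nu-cz)$. The same formula defines $z(T_*)$. The Neumann series and the semigroup property give, in $Q$ and at $t=T_*$,
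\begin{equation}\label{dom}
|z|\le e^{T_*\|c\|_\infty}\cK_\xi|\nu|\le C\cN\nu.
\end{equation}
For measures on $Q$ we write $\nu_n\rightharpoonup\nu$ if $\rho^\beta\nu_n\to\rho^\beta\nu$ weakly$^*$ in $C(\bar Q)^*$ and
\[
\lim_{\delta\to0}\limsup_n\|1_{\{t>T_*-\delta\}}\nu_n\|_\beta=0.
\]

\begin{lemma}\label{conv}
If $\xi_n\to1$, $c_n\to c$ in $L^\infty(Q)$ and $\nu_n\rightharpoonup\nu$, then the solutions of \eqref{lin} satisfy $z_n\to z$ in $L^{5/4}(Q)$ and $\rho^\beta z_n(T_*)\to\rho^\beta z(T_*)$ in $L^1(\Omega)$.
\end{lemma}
\begin{proof}
Assume first that $c_n=0$. Multiply $k(\xi(t-s),x,x')$ by a continuous cut-off which is $0$ for $t-s\le\delta/2$ and $1$ for $t-s\ge\delta$. Since $\beta<1$, the product divided by $\rho(x')^\beta$ is continuous on $[\frac12,2]\times\bar Q\times\bar Q$. The corresponding parts of $\cK_{\xi_n}\nu_n$ therefore converge uniformly, and the remaining parts are controlled by \eqref{Nest}.

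With the Arzel\`a--Ascoli theorem, the same splitting shows that $(\cK_{\xi_n}\nu_n')$ is relatively compact in $L^{5/4}(Q)$ whenever $\|\nu_n'\|_\beta$ is bounded. In the general case this applies to $\nu_n'=\nu_n-c_nz_n$. If a subsequence of $(z_n)$ tends to $\tilde z$, then $\nu_n'\rightharpoonup\nu-c\tilde z$. The first case and uniqueness give both assertions.
\end{proof}

Let $\cW$ be the space of functions which vanish on $\Gamma$ and belong to $W^{2,1}_q(Q)$ for all $q<\infty$. They belong to $C^{1+\alpha,(1+\alpha)/2}(\bar Q)$ for all $\alpha<1$. Given $\varphi\in\cW$, put
\[
E(v)=\int_Q|\varphi||v|,\qquad \|z\|_\varphi^2=\|z\|_{5/4}^2+\int_Q(|\varphi|+1_\omega)z^2+\|z(T_*)\|_2^2.
\]
We shall use the following elementary fact on an interval:
\begin{equation}\label{1d}
\phi\in C^1,\quad|\phi'|\ge\lambda,\quad0\le v\le1\qquad\Longrightarrow\qquad\int|\phi|v\ge\frac\lambda4\Big(\int v\Big)^2.
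\end{equation}

\begin{lemma}\label{weighted}
Let $\varphi\in\cW$. Uniformly for $|v|\le1$,
\[
\int_Q|\varphi|(\cN_\delta v)^2\le o_\delta\big(E(v)+\|v\|_\beta^2\big).
\]
If $|\varphi|+|\nabla\varphi|>0$ on $\bar\Omega\times\{T_*\}$, then also $\|\cN_\delta v(T_*)\|_2^2\le o_\delta E(v)$ for small $\delta$.
\end{lemma}
\begin{proof}
We may assume $v\ge0$. Choose $\alpha\in(0,1)$ with $N+2\beta<3+\alpha$. Fix $s<t$, put $r=\sqrt{t-s}$ and $V(x)=\int_\Omega h_{t-s}(x,x')v(x',s)dx'$. Let $\phi$ be an extension of $\varphi(\cdot,s)$ to $\R^N$, bounded in $C^{1,\alpha}$ uniformly in $s$. Tile $\R^N$ by cubes $B$ of side $r$ and center $x_B$, and put
\[
n_B=|\phi(x_B)|+r|\nabla\phi(x_B)|,\qquad v_B=\int_{B\cap\Omega}\min\{1,\rho/r\}\,v(\cdot,s).
\]
By the Cauchy--Schwarz inequality, $V(x)^2\le Cr^{-2N}\sum_Be^{-|x-x_B|^2/Cr^2}v_B^2$. Moreover $|\varphi(x,t)|\le C(n_B+r^{1+\alpha})(1+|x-x_B|/r)^2$. Hence
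\begin{equation}\label{cubes}
\int_\Omega V^2\le Cr^{-N}\sum_Bv_B^2,\qquad\int_\Omega|\varphi(\cdot,t)|V^2\le Cr^{-N}\sum_B(n_B+r^{1+\alpha})v_B^2.
\end{equation}
Suppose that $n_B\ge C_1r^{1+\alpha}$, with $C_1$ large. If $r|\nabla\phi(x_B)|\le n_B/(4\sqrt N)$, then $|\phi|\ge n_B/4$ on $B$. Otherwise some derivative satisfies $|\partial_i\phi|\ge n_B/(Cr)$ on $B$, and we apply \eqref{1d} in $x_i$ and the Cauchy--Schwarz inequality in the other variables. In both cases
\begin{equation}\label{good}
r^{-N}n_Bv_B^2\le C\int_{B\cap\Omega}|\phi|\,v(\cdot,s).
\end{equation}
On the other cubes we use $v_B\le r^{-\beta}\int_{B\cap\Omega}\rho^\beta v(\cdot,s)$. Thus
\[
\int_\Omega|\varphi(\cdot,t)|V^2\le C\int_\Omega|\phi|\,v(\cdot,s)+C(t-s)^{(1+\alpha-N-2\beta)/2}\Big(\int_\Omega\rho^\beta v(\cdot,s)\Big)^2.
\]
The exponent is larger than $-1$. Integration over $t\in(s,\min\{s+\delta,T_*\})$ and Minkowski's inequality in $s$ give the first assertion.

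For the second, let $t=T_*$ and let $r$ be small. Every cube which meets $\Omega$ then has $n_B\ge r/C$. So \eqref{cubes} and \eqref{good} give $\|V\|_2^2\le C(T_*-s)^{-1/2}\int_\Omega|\phi|\,v(\cdot,s)$, and Minkowski's inequality applies again.
\end{proof}

\subsection{Switching surface}

Let $\varphi\in\cW$. We define the region without running cost, and the part of it on which nondegeneracy will be assumed, by
\[
Q_0=\overline{\Omega\setminus\omega}\times[0,T_*],\qquad D=\{(x,t)\in Q_0:\ x\in\bar\omega\ \text{ or }\ t=T_*\}.
\]
We also put
\[
O=\{(x,t)\in Q:\ x\notin\bar\omega,\ |\varphi|+|\nabla\varphi|>0\},\qquad Z=O\cap\{\varphi=0\}.
\]
The time slices $Z_t$ are $C^1$ hypersurfaces. We define a Radon measure $\kappa$ on $O$, carried by $Z$, and measures $m_\eps$ on $Q$ by
\[
d\kappa=|\nabla\varphi|^{-1}\,d\mathcal H^{N-1}|_{Z_t}\,dt,\qquad dm_\eps=\eps^{-1}\rho^\beta1_{\{|\varphi|\le\eps\rho^\beta\}}\,dxdt.
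\]
For $|v|\le1$, $\eps>0$ and every Borel set $B$ we clearly have
\begin{equation}\label{split}
\|1_Bv\|_\beta\le\eps\,m_\eps(B)+E(v)/\eps.
\end{equation}

\begin{definition}
The function $\varphi$ is \emph{transversal} at $(x_0,t_0)\in\bar Q$ if there is $\gamma>0$ such that, near this point, either $|\varphi|\ge\gamma\rho$, or $X\cdot\nabla\varphi\ge\gamma\rho$ for a $C^1$ vector field $X(x)$ which is tangent to $\Gamma$ and satisfies $X(x_0)\ne0$. We consider two conditions:
\begin{itemize}
\item[(T)] $\varphi$ is transversal at every point of $D$;
\item[(I)] $\int_Z\rho^{2\beta}d\kappa<\infty$.
\end{itemize}
\end{definition}
Transversality holds wherever $|\varphi|+|\nabla\varphi|>0$, and for $x_0\in\Omega$ it is equivalent to this inequality. For $x_0\in\Gamma$ it also allows the switching surface to meet $\Gamma$. Condition (I) is \eqref{Int}. Both conditions are void if $\omega=\Omega$.

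For $\eta\in C_c^\infty(O)$ put $\chi_\eps^\eta=1_{\{\varphi+\eps\eta>0\}}-1_{\{\varphi>0\}}$.

\begin{lemma}\label{reg}
Let $\eta$ range over a bounded subset of a finite-dimensional subspace of $C_c^\infty(O)$, and let $\phi\in C(O)$. Uniformly in $\eta$, as $\eps\to0^+$,
\begin{equation}\label{chi}
\frac1\eps\int\phi\chi_\eps^\eta\to\int\phi\eta\,d\kappa,\qquad
\frac1{\eps^2}\int\phi\varphi\chi_\eps^\eta\to-\frac12\int\phi\eta^2d\kappa,\qquad \|\cN\chi_\eps^\eta\|_\infty=O(\eps).
\end{equation}
For small $\eps$ the map $\eta\mapsto\chi^\eta_\eps\in L^1(Q)$ is continuous. The function $\cN(1_K\kappa)$ is bounded for compact $K\subset O$. If $\tilde\varphi\in\cW$ vanishes on $Z$, then $\tilde\varphi/\varphi$ extends continuously to $O$.
\end{lemma}
\begin{proof}
By a partition of unity it suffices to work in a box in which one derivative, say $\partial_1\varphi$, stays away from zero and $Z$ is a graph over $(\tilde x,t)$, $\tilde x=(x_2,\dots,x_N)$. In the coordinates $(\varphi,\tilde x,t)$ we have $dxdt=|\partial_1\varphi|^{-1}d\varphi\,d\tilde xdt$ and $d\kappa=|\partial_1\varphi|^{-1}d\tilde xdt$. For fixed $(\tilde x,t)$ and small $\eps$, the function $\varphi+\eps\eta$ is strictly monotone. So $\chi^\eta_\eps$ is the signed indicator of the interval from $\varphi=-\eps\eta|_Z+O(\eps^2)$ to $\varphi=0$. This gives the two limits and the continuity in $\eta$. The integral of $h_t$ over $N-1$ coordinates is at most $Ct^{-1/2}$, which gives the bounds for $\cN$. The last assertion follows from Cauchy's mean value theorem in $x_1$.
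\end{proof}

\begin{lemma}\label{trans}
Under {\rm(T)} there is a relatively open set $W\supset D$ in $\bar Q$ such that, for every $t$ and every measurable $v:\Omega\to[0,1]$ which vanishes outside the slice $W_t$,
\[
\Big(\int_\Omega\rho^\beta v\Big)^2+\|v\|_{H^{-1}(\Omega)}^2\le C\int_\Omega|\varphi(\cdot,t)|\,v.
\]
\end{lemma}
\begin{proof}
By compactness it suffices to work near one point of $D$. Suppose that $X\cdot\nabla\varphi\ge\gamma\rho$ there. Let $V$ be the part in $\Omega$ of a flow box in which $X=\partial_1$. The flow is bi-Lipschitz and preserves $\Gamma$, so $\rho$ is comparable to a constant on each $x_1$-line. By \eqref{1d} on these lines and the Cauchy--Schwarz inequality,
\[
\Big(\int_Vv|\phi|\Big)^2\le C\int_V|\varphi|v\cdot\int_V\rho^{-1}\sup_{x_1}\phi^2 .
\]
If instead $|\varphi|\ge\gamma\rho$, the same inequality holds without the supremum. For $\phi=\rho^\beta$ the last integral is finite, since $\beta>0$. For $\phi\in H_0^1(\Omega)$ it is at most $C\int\rho^{-1}(\phi^2+|\phi||\nabla\phi|)\le C\|\phi\|^2_{H_0^1}$, by Hardy's inequality.
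\end{proof}

In the rest of this section we assume (T) and
\begin{equation}\label{hom}
|\varphi_t-A\varphi|\le C|\varphi|\quad\text{a.e. in }Q_0.
\end{equation}
We need the following consequence of \cite[Theorems 2 and 3]{EFV}. Let $\Phi$ satisfy
\[
|\Phi_t+{\rm div}(\mathbf a\nabla\Phi)|\le M(|\Phi|+|\nabla\Phi|)\quad\text{in }B_4\times[0,16],
\]
with $\mathbf a(x)$ symmetric, uniformly elliptic and Lipschitz. If $\Phi(\cdot,0)$ vanishes near $0$, then it vanishes on $B_1$. If $\int_{B_4\times[0,16]}\Phi^2\le\Theta\int_{B_1}\Phi(\cdot,0)^2$, then
\begin{equation}\label{EFV}
\int_{B_{2r}\times[0,4r^2]}\Phi^2\le C\int_{B_r\times[0,r^2]}\Phi^2\qquad\text{for }r\le1/C,
\end{equation}
where $C$ depends only on $N$, $M$, $\Theta$ and the ellipticity and Lipschitz constants of $\mathbf a$.

For $P=(x,t)$ put $C_r(P)=(B_r(x)\cap\Omega)\times[t,t+r^2)$ and $M(P,r)=\sup_{C_r(P)}|\varphi|/\rho$. The next lemma says that a relatively small value of $\varphi/\rho$ forces a definite amount of regular switching surface nearby.

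\begin{lemma}\label{zero}
For each compact $K_0\subset Q_0\setminus D$ there is $\lambda_0\in(0,1)$ with the following property. If $P=(x,t)\in K_0$, $x\in\Omega$, $r\le\lambda_0$ and $|\varphi(P)|/\rho(x)\le\lambda_0M(P,r)$, then
\begin{equation}\label{lower}
\kappa\big(C_r(P)\cap\{\rho\ge\lambda_0(r+\rho(x))\}\big)\ge\frac{\lambda_0\,r^{N+2}}{(r+\rho(x))\,M(P,r)}.
\end{equation}
Moreover $\inf_{P\in K_0}M(P,r)>0$ for each $r\in(0,\lambda_0]$.
\end{lemma}
\begin{proof}
\textbf{Step 1.} Doubling.

We first show that, for $t<T_*$, the function $\varphi(\cdot,t)$ vanishes on no ball in $\Omega\setminus\bar\omega$. Otherwise it would vanish on a component of this set. If $\omega\ne\emptyset$, this component has a boundary point in $\Omega\cap\bar\omega$. There $\varphi=0$ and $\nabla\varphi=0$, contrary to (T). If $\omega=\emptyset$, then $\varphi(\cdot,t)=0$, and backward uniqueness for \eqref{hom} (see \cite{LM}) gives $\varphi(\cdot,T_*)=0$, again contrary to (T). By compactness, this also proves the last assertion of the lemma.

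Near $\Gamma$ we use the $C^2$ coordinates $x=\pi(\tilde x)+x_N\,(a_{ik})\mathbf n$, where $\pi$ parametrizes $\Gamma$, and the matrix and the inner normal $\mathbf n$ are evaluated at $\pi(\tilde x)$. The transformed coefficients are $C^1$, and those with indices $(i,N)$, $i<N$, vanish for $x_N=0$. Hence the odd extension of $\varphi$ satisfies an inequality of the above type with Lipschitz coefficients. Thus \eqref{EFV} applies, after a fixed rescaling, at every point of $K_0$. The number $\Theta$ can be chosen uniformly, by continuity and compactness. Iterating \eqref{EFV} and using local boundedness of solutions, we obtain
\begin{equation}\label{doubling}
\sup_{C_{2r}(P)}|\varphi|\le C\sup_{C_r(P)}|\varphi|\qquad\text{for }P\in K_0,\ r\le1/C.
\end{equation}

\noindent\textbf{Step 2.} Blow-up.

Suppose that the assertion fails for $\lambda_0=1/n$, $P_n=(x_n,t_n)$ and $r_n$. Put $l_n=r_n+\rho(x_n)$, $M_n=M(P_n,r_n)$ and
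\[
\Phi_n(x,t)=\frac{\varphi(x_n+r_nx,\,t_n+r_n^2t)}{l_nM_n},\qquad\rho_n(x)=\frac{\rho(x_n+r_nx)}{l_n}.
\]
Along a subsequence the rescaled domains converge to $\Omega_\infty$, which is $\R^N$ or a half-space whose closure contains $0$. Also $\rho_n\to\rho_\infty$, where $\rho_\infty=1$ in the first case and $\rho_\infty$ is a positive multiple of ${\rm dist}(\cdot,\partial\Omega_\infty)$ in the second.

We have $|\Phi_n|\le1$ on the unit cylinder, so by \eqref{doubling} the $\Phi_n$ are locally bounded for $t\ge0$. By the interior and boundary $W^{2,1}_q$ estimates we may assume that $\Phi_n\to\Phi$ and $\nabla\Phi_n\to\nabla\Phi$ locally uniformly, up to the boundary and up to $t=0$. The limit is smooth, solves a backward heat equation with constant coefficients, and vanishes on $\partial\Omega_\infty$. Near the boundary, $\Phi_n/\rho_n$ is a multiple of an average of normal derivatives, so these quotients converge as well. Consequently $\Phi\not\equiv0$ in $\mathcal O=(B_1\cap\Omega_\infty)\times(0,1)$, and the continuous extension of $\Phi/\rho_\infty$ vanishes at $(0,0)$.

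\noindent\textbf{Step 3.} The limit has a regular zero.

Suppose that $\nabla\Phi=0$ at every zero of $\Phi$ in $\mathcal O$. Then $\nabla|\Phi|={\rm sgn}(\Phi)\nabla\Phi$ is locally Lipschitz. So $|\Phi|$ solves the same equation a.e. in $\mathcal O$, and hence classically. By the strong maximum principle, $\Phi$ has a strict sign on $(B_1\cap\Omega_\infty)\times(0,t_1)$ for some $t_1>0$. The strong maximum principle or Hopf's lemma, applied to $\pm\Phi$, shows that $\Phi/\rho_\infty\ne0$ at $(0,0)$. This is a contradiction.

So $\Phi=0$ and $\nabla\Phi\ne0$ at some point of $\mathcal O$. Fix a small box around it. For large $n$, each time slice of the zero set of $\Phi_n$ in this box is a graph over a fixed $(N-1)$-dimensional cube, and on it $0<|\nabla\Phi_n|\le C$ and $\rho_n\ge1/C$. Scaling back gives $\kappa(C_{r_n}(P_n)\cap\{\rho\ge l_n/C\})\ge r_n^{N+2}/(Cl_nM_n)$. For large $n$ this contradicts the choice of $P_n$ and $r_n$.
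\end{proof}

\begin{proposition}\label{key}
Let $\varphi\in\cW$ satisfy \eqref{hom}, {\rm(T)} and {\rm(I)}. Then:

\noindent$(a)$ $\sup_{\eps>0}m_\eps(Q_0)<\infty$.

\noindent$(b)$ If $\omega=\emptyset$, then for each $\iota>0$ there is a compact $K\subset O$ with $\limsup_{\eps\to0}m_\eps(Q\setminus K)\le\iota$.

\noindent$(c)$ For $\xi\in[\frac12,2]$ and all $v\in L^\infty(Q)$ which vanish on $Q_\omega$,
\[
\|v\|_\beta^2+\big\|\cK_\xi|v|\big\|_\varphi^2\le C\|v\|_\infty E(v).
\]
\end{proposition}
\begin{proof}
Fix a compact $K_0\subset Q_0\setminus D$. We claim that, for every compact $K\subset K_0$,
\begin{equation}\label{cover}
\limsup_{\eps\to0}m_\eps(K)\le C(K_0)\int_{K\cap Z}\rho^{2\beta}d\kappa.
\end{equation}
Take a small $r_1\le\lambda_0$. Let $K'$ be the closed $r_1$-neighborhood of $K$ in the parabolic metric, and $M_1=\inf_{P\in K_0}M(P,r_1)>0$. For $d=2^{-l}$, $l\in\mathbb Z$, put
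\[
K_d=K\cap\{d\le\rho<2d\}\cap\{|\varphi|\le\eps\rho^\beta\},\qquad\lambda=\eps d^{\beta-1}.
\]
On $K_d$ we have $|\varphi|/\rho\le\lambda$. The sets $K_d$ with $\lambda\ge\lambda_0M_1$ lie in a boundary layer of width $O(\eps^{1/(1-\beta)})$. Their total $m_\eps$-measure is $O(\eps^{2\beta/(1-\beta)})$, which tends to $0$.

Let $\lambda<\lambda_0M_1$. Since $\varphi/\rho$ extends continuously to $\bar Q$, the function $M(P,\cdot)$ is continuous for small radii. Hence each $P\in K_d$ has a radius $r<r_1$ with $M(P,r)=\lambda/\lambda_0$. By Vitali's lemma we can select such pairs $(P_i,r_i)$ so that the parabolic balls of center $P_i$ and radius $r_i$ are disjoint, while those of radius $5r_i$ cover $K_d$. The part of such an enlarged ball in $\{0<\rho<2d\}$ has measure at most $Cr_i^{N+2}d/(r_i+d)$. The cylinders $C_{r_i}(P_i)$ are disjoint and lie in $K'$. So \eqref{lower} gives $|K_d|\le C\lambda d\,\kappa(K'\cap\{\rho\ge\lambda_0d\})$, and therefore
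\[
m_\eps(K_d)\le Cd^{2\beta}\,\kappa\big(K'\cap\{\rho\ge\lambda_0d\}\big).
\]
The sum over $d$ is at most $C\int_{K'}\rho^{2\beta}d\kappa$, with $C$ independent of $r_1$. Letting $r_1\to0$ and using (I), we obtain \eqref{cover}.

Next we apply Lemma \ref{trans} to the indicator of $W\cap\{|\varphi|\le\eps\rho^\beta\}$. Its weighted mass $n(t)$ on a time slice satisfies $n(t)^2\le C\eps n(t)$. Hence
\begin{equation}\label{layer}
m_\eps(W\cap\{t\ge T_*-\delta\})\le C\delta\qquad\text{for all }\eps,\delta>0.
\end{equation}
Assertion $(a)$ follows from \eqref{layer} and from \eqref{cover} with $K=K_0=Q_0\setminus W$.

For $(b)$, choose $\delta$ so small that $W\supset\bar\Omega\times[T_*-\delta,T_*]$ and $C\delta\le\iota/2$. Apply \eqref{cover} with $K_0=\bar\Omega\times[0,T_*-\delta]$ to the set of points of $K_0$ at distance at most $\delta'$ from $\bar Q\setminus O$. By (I), the right-hand side tends to $0$ with $\delta'$. The other points of $K_0$ lie in a compact subset of $O$.

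For $(c)$ we may assume $\|v\|_\infty=1$, by homogeneity. Minimizing \eqref{split} over $\eps$ and using $(a)$, we get $\|v\|_\beta^2\le CE(v)$. Then \eqref{Nest} and Lemma \ref{weighted} bound $\cK_\xi|v|$ in $L^{5/4}$ and in $L^2(|\varphi|dxdt)$. It remains to bound it in $L^2(Q_\omega)$ and in $L^2(\Omega\times\{T_*\})$. These two sets have positive distance from $Q_0\setminus W$, so on them $\cK_\xi(1_{Q\setminus W}|v|)\le C\|v\|_\beta$. Finally, the energy estimate and Lemma \ref{trans} give
\[
\sup_t\|\cK_\xi(1_W|v|)(t)\|_2^2\le C\int_0^{T_*}\big\|1_W|v|\big\|_{H^{-1}}^2dt\le CE(v).\qedhere
\]
\end{proof}

\section{Main results}

A \emph{process} is a triple $(T,y,u)$ which satisfies \eqref{P2} and \eqref{P4}. It is \emph{feasible} if it also satisfies \eqref{P3}. We fix a feasible process $(T_*,y_*,u_*)$, with cost $J_*$, and make the following assumptions.

\begin{itemize}
\item[(H1)] $\Gamma$ and $A$ are as in Section 2, and $y_0\in H_0^1(\Omega)\cap W^{2-2/p,p}(\Omega)$.
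\item[(H2)] The functions $\psi$, $L$, $g$ and their derivatives up to order two in $(t,y,u)$ are continuous for $x\in\bar\Omega$, $t\ge0$ and $y,u\in\R$. Moreover $|g_u|\ge g_0>0$.
\item[(H3)] Each $\psi_i$, $0\le i\le m$, is of class $C^2$ on $(0,\infty)\times C(\bar\Omega)$, and $D^2\psi_i$ is a continuous map into the bounded bilinear forms on $\R\times L^2(\Omega)$. The derivative $\psi_{i\zeta}(T_*,y_*(T_*))$ in the second variable is represented by a function in $H_0^1(\Omega)\cap W^{2-2/q,q}(\Omega)$ for all large $q$.
\end{itemize}
For instance, (H3) holds for $\psi_i=T$ and for $\psi_i=\|\zeta-y_d\|_2^2-R^2$, where $y_d\in C^2(\bar\Omega)$ vanishes on $\Gamma$.

\begin{definition}
For a process put $\hat y(x,t)=y(x,Tt/T_*)$ and $\hat u(x,t)=u(x,Tt/T_*)$ on $Q$. A \emph{strong neighborhood} consists of the processes with $|T-T_*|+\|\hat y-y_*\|_\infty<\eps$. Adding $\|\hat u-u_*\|_1$ or $\|\hat u-u_*\|_\infty$ to the left-hand side gives an \emph{$L^1$-neighborhood} or a \emph{weak neighborhood}. The reference process is a strong, $L^1$- or weak \emph{local solution} if it minimizes $J$ among the feasible processes in such a neighborhood.
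\end{definition}
Weak local solutions are the locally optimal solutions of \cite{KKR}. We measure growth by the violation function
\[
\cV(T,y,u)=\max\{J(T,y,u)-J_*,\ \psi_1(T,y(T)),\dots,\psi_m(T,y(T))\}.
\]
For a feasible process, a positive lower bound for $\cV$ is a lower bound for $J-J_*$.

By (H2), the constraint \eqref{P4} reads $u_-(x,t,y)\le u\le u_+(x,t,y)$, where $u_-<u_+$ are as smooth as $g$. We write $u=u^w:=u_-+w(u_+-u_-)$ with $0\le w\le1$, and $T=(1+\tau)T_*$. Let $w_*$ correspond to $u_*$. Define
\[
F(x,t,\tau,y,w)=(1+\tau)(u^w-\psi),\qquad\hat L(x,t,\tau,y,w)=(1+\tau)1_\omega L(x,(1+\tau)t,y,u^w),
\]
where $u^w$ and $\psi$ are evaluated at $(x,(1+\tau)t,y)$. Derivatives without arguments are taken at the reference process. Put
\[
c=-F_y\in L^\infty(Q),\qquad f=F_\tau-Ay_*\in L^p(Q),\qquad j=F_w=u_+-u_-\in C(\bar Q).
\]
Let $I$ consist of $0$ and the indices of the active final constraints. For $\mu\in\R^I$ let $\varphi_\mu$ solve
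\begin{equation}\label{adj}
-\partial_t\varphi_\mu+A\varphi_\mu+c\varphi_\mu=-\mu_0\hat L_y,\qquad\varphi_\mu|_\Gamma=0,\qquad\varphi_\mu(T_*)=-\sum_{i\in I}\mu_i\psi_{i\zeta}.
\end{equation}
Then $\varphi_\mu\in\cW$ by \cite[Ch.~IV, Theorem 9.1]{LSU}, and $\varphi_\mu$ satisfies \eqref{hom}. Define
\begin{gather*}
S_\mu=\varphi_\mu-\mu_01_\omega L_u,\qquad\sigma_\mu=T_*\sum_{i\in I}\mu_i\psi_{iT}+\int_Q(\mu_0\hat L_\tau-\varphi_\mu f),\qquad\ell_\mu(\tau,\nu)=\sigma_\mu\tau-\int_QS_\mu\,d\nu,\\
\cL''_\mu(\tau,z,v)=\sum_{i\in I}\mu_iD^2\psi_i(T_*\tau,z(T_*))^2+\int_Q\Big[(\mu_0D^2\hat L-\varphi_\mu D^2F)(\tau,z,v/j)^2+2\tau zA\varphi_\mu\Big],
\end{gather*}
where $D^2\hat L$ and $D^2F$ are Hessians in $(\tau,y,w)$. A subscript $i$ in place of $\mu$ stands for the $i$-th unit vector. The set of multipliers is
\[
\Lambda=\Big\{\mu\in\R^I_+:\ \sum\mu_i=1,\ \sigma_\mu=0,\ w_*=1\text{ a.e. on }\{S_\mu>0\},\ w_*=0\text{ a.e. on }\{S_\mu<0\}\Big\}.
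\]
It is compact and convex. If it is nonempty, we fix $\bar\mu$ in its relative interior and form $O$, $Z$ and $\kappa$ with $\varphi=\varphi_{\bar\mu}$. There is $\vartheta\in(0,1)$ such that, for each $\mu\in\Lambda$, we have $\bar\mu=\vartheta\mu+(1-\vartheta)\mu'$ with $\mu'\in\Lambda$. Since $S_\mu S_{\mu'}\ge0$, it follows that $|S_\mu|\le|S_{\bar\mu}|/\vartheta$. By Lemma \ref{reg}, $\theta_\mu:=\varphi_\mu/\varphi$ is continuous on $O$, and $0\le\theta_\mu\le1/\vartheta$.

A triple $d=(\tau,v,\eta)\in\R\times L^2(Q)\times L^2(\kappa)$ with $\|\eta\kappa\|_\beta<\infty$ is \emph{critical} if
\begin{itemize}
\item[$(c_1)$] $v\ge0$ a.e. on $\{w_*=0\}$ and $v\le0$ a.e. on $\{w_*=1\}$;
\item[$(c_2)$] $\ell_i(\tau,v+j\eta\kappa)\le0$ for all $i\in I$.
\end{itemize}
Here $\eta/|\nabla\varphi|$ is a normal displacement of the switching surface. For $\mu\in\Lambda$, $(c_1)$ gives $\ell_\mu(\tau,v+j\eta\kappa)=\int|S_\mu||v|$. So critical directions satisfy
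\begin{equation}\label{compl}
S_\mu v=0\ \text{ a.e.},\qquad\ell_\mu(\tau,v+j\eta\kappa)=\ell_\mu(\tau,v)=0\qquad(\mu\in\Lambda).
\end{equation}
Let $\mathcal C_0$ be the set of critical directions with $\eta\in C_c^\infty(O)$ and $0\le w_*+\eps v/j\le1$ for small $\eps>0$. The enlarged second variation is
\begin{equation}\label{Qform}
\cQ_\mu(d)=\cL''_\mu(\tau,z_d,v)+\int_Zj\,\theta_\mu\,\eta^2d\kappa,
\end{equation}
where $z_d$ solves \eqref{lin} with $\xi=1$ and $\nu=\tau f+v+j\eta\kappa$. It is defined if $\eta=0$, and on $\mathcal C_0$, where $z_d$ is bounded. Lemma \ref{lsc} covers the directions used in Theorem \ref{T3}.

\begin{theorem}\label{T1}
Assume {\rm(H1)--(H3)}. If $(T_*,y_*,u_*)$ is an $L^1$-local solution, then $\Lambda\ne\emptyset$ and
\[
\max_{\mu\in\Lambda}\cQ_\mu(d)\ge0\qquad\text{for all }d\in\mathcal C_0.
\]
For a weak local solution, the same holds for the directions with $\eta=0$.
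\end{theorem}

\begin{theorem}\label{T2}
Assume {\rm(H1)--(H3)}, and let $\mu\in\Lambda$ have the following properties:

\noindent$(i)$ $\varphi_\mu$ satisfies {\rm(T)} and {\rm(I)}, with $Z$ and $\kappa$ formed with $\varphi_\mu$;

\noindent$(ii)$ $\cL''_\mu(\tau,z_d,v)>0$ for every nonzero critical direction $d=(\tau,v,0)$;

\noindent$(iii)$ there are $C_0,\Lambda_0>0$ such that $\mu_0L_{uu}+C_0|S_\mu|\ge\Lambda_0$ a.e. in $Q_\omega$.

\noindent Then there is $\gamma>0$ such that all processes in a weak neighborhood satisfy
\[
\cV(T,y,u)\ge\gamma\big((T-T_*)^2+\|\hat u-u_*\|_{L^2(Q_\omega)}^2+\|\hat u-u_*\|_\beta^2\big).
\]
In particular, $(T_*,y_*,u_*)$ is a strict weak local solution.
\end{theorem}

For the minimum time problem with $\mu_0>0$, only $(i)$ has to be checked. Indeed, $(iii)$ is void, and $\varphi_\mu\ne0$ a.e. by Proposition \ref{key}$(a)$, so that $(c_2)$ and \eqref{compl} force $v=0$ and $\tau=0$.

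\begin{theorem}\label{T3}
Assume {\rm(H1)--(H3)}, $\omega=\emptyset$ and $\Lambda\ne\emptyset$. Let $\varphi=\varphi_{\bar\mu}$ be transversal on $\bar\Omega\times\{T_*\}$, and let one of the following conditions hold:

\noindent{\rm(A)} for each $\mu\in\Lambda$, the form $\sum\mu_i\psi_{i\zeta\zeta}$ is sequentially weakly lower semicontinuous on $L^2(\Omega)$;

\noindent{\rm(B)} $|\varphi|+|\nabla\varphi|>0$ on $\bar\Omega\times\{T_*\}$.

\noindent Then the following assertions are equivalent:

\noindent$(i)$ {\rm(I)} holds, and $\max_{\mu\in\Lambda}\cQ_\mu(d)>0$ for every nonzero critical direction $d=(\tau,0,\eta)$;

\noindent$(ii)$ there is $\gamma>0$ such that all processes in a strong neighborhood satisfy
\begin{equation}\label{growth}
\cV(T,y,u)\ge\gamma\big((T-T_*)^2+\|\hat u-u_*\|_\beta^2\big);
\end{equation}
$(iii)$ there is $\gamma>0$ such that \eqref{growth} holds in an $L^1$-neighborhood.

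\noindent If $\mu_0>0$ for all $\mu\in\Lambda$, the equivalence remains true when $(ii)$ and $(iii)$ are stated for feasible processes only, with $J-J_*$ in place of $\cV$. If {\rm(I)} holds and $(T_*,y_*,u_*)$ is an $L^1$-local solution, then $\max_{\mu\in\Lambda}\cQ_\mu(d)\ge0$ for every critical $d=(\tau,0,\eta)$.
\end{theorem}

Condition (A) holds if the $\psi_i$ are convex in $\zeta$. Neither a constraint qualification nor uniqueness of the multiplier is needed for the equivalence of $(i)$--$(iii)$.

\begin{remark}
To compare with \cite{KKR}, put $\lambda=\mu_0$ and $e=S_\mu/g_u$. Where $e\ne0$ the constraint is active, and the active bound has derivatives $-g_t/g_u$ and $-g_y/g_u$. So $\Lambda$ is the normalized set of their multipliers. Their Lagrange function differs from ours by the term $\int eg$ and by the substitution $u=u^w$. The substitution does not change the Hessian at a stationary point, and it maps their critical directions onto ours with $\eta=0$. By \eqref{compl}, $v=0$ wherever $e\ne0$, and there $g(\cdot,u^{w_*})$ does not depend on $(\tau,y)$. Hence $\int eg$ does not contribute to the Hessian on critical directions. Finally, \eqref{LC} implies $(iii)$ of Theorem \ref{T2}. Thus, under (H1)--(H3), the last sentence of Theorem \ref{T1} is their necessary condition, and the case $\omega=\Omega$ of Theorem \ref{T2} contains their sufficient condition.
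\end{remark}

\begin{example}\label{Ex}
Let $A=-\Delta$, $y_0=0$, $J=T$, and let the constraint be $|u|\le1$. Take a smooth solution $\varphi\not\equiv0$ of $-\varphi_t-\Delta\varphi+\varphi=0$ which vanishes on $\Gamma$. Put $u_*={\rm sgn}\,\varphi$, and let $y_*$ solve $y_t-\Delta y+y=u_*$. For $R>0$ and $\phi\in C_c^\infty(Q\cap\{\varphi<0\})$ with $0\le\phi\le1$, set
\[
\psi(x,t,y)=y+R^{-1}\phi\,\big(1-\cos R(y-y_*)\big),\qquad\psi_1(\zeta)=\int_\Omega\varphi(T_*)\,(y_*(T_*)-\zeta).
\]
Then $\psi_y\ge0$, $c=1$, $f=\partial_ty_*$, $j=2$ and $\varphi_1=\varphi$. Differentiation shows that $\int_\Omega\varphi\,\partial_ty_*=\int_\Omega(|\varphi|-y_*\varphi_t)$ does not depend on $t$, so it equals $\|\varphi(0)\|_1>0$. Hence there is exactly one multiplier, it has $\mu_0>0$, and critical directions have $\tau=0$. Up to normalization,
\[
\cQ(0,0,\eta)=2\int_Z\eta^2d\kappa-R\int_Q\phi\,|\varphi|\,z_d^2.
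\]
Suppose that (T) and (I) hold and $\phi\not\equiv0$, as in $(a)$ and $(b)$ below. Let $R_*$ be the infimum of $2\int\eta^2d\kappa/\int\phi|\varphi|z_d^2$. It is positive by Lemma \ref{lsc}, and in both cases it is finite by positivity of the heat kernel. The process is a strict strong local solution for $R<R_*$, and it is not an $L^1$-local solution for $R>R_*$. By Theorem \ref{T2} it is a weak local solution for every $R$. So no necessary condition for weak local solutions can separate the two cases.

$(a)$ \emph{A switching surface which meets $\Gamma$.} Let $\Omega$ be the unit disc and, in polar coordinates, $\varphi=e^{(1+\lambda^2)t}\,{\rm J}_1(\lambda r)\cos\vartheta$, where $\lambda$ is the first positive zero of the Bessel function ${\rm J}_1$. Condition (T) holds, with $X=\pm\partial_\vartheta$ at the ends of the nodal diameter. On $Z$, $|\nabla\varphi|$ is comparable to $\rho$, so (I) holds. But $|\{|\varphi|\le\eps\}|$ is of order $\eps\log(1/\eps)$, so \eqref{SA} fails.

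$(b)$ \emph{A singular switching surface.} Let $\Omega\subset\R^3$ be the ball of radius $\pi$, $T_*=1$, $s=t-\frac12$, $r=|x|$ and
\begin{align*}
\varphi&=r^{-1}e^s\big(5e^s\sin r-4e^{4s}\sin2r+e^{9s}\sin3r\big)\\
&=r^{-1}e^{2s}\sin r\,\big[4e^{8s}\cos^2r-8e^{3s}\cos r+5-e^{8s}\big].
\end{align*}
For $s\ne0$ the bracket is positive at $\cos r=\pm1$, and its discriminant $16e^{6s}(4-5e^{2s}+e^{10s})$ is positive. For $s=0$ it equals $4(1-\cos r)^2$. So (T) holds, and the only singular zero is $r=s=0$. There $\varphi=r^4-20r^2s+60s^2+O((r^2+|s|)^3)$, so even the space-time gradient vanishes. Nearby, $Z_t$ is empty for $s\le0$. For $s>0$ it consists of two spheres with area of order $s$, on which $|\nabla\varphi|$ is of order $s^{3/2}$. Hence (I) holds.

$(c)$ \emph{Condition {\rm(T)} does not imply {\rm(I)}.} In the unit disc take $\varphi=\sum_{n=1}^3\alpha_ne^{(1+\lambda_n^2)(t-1)}{\rm J}_0(\lambda_nr)$, where $\lambda_n$ are the first zeros of ${\rm J}_0$, $\alpha\ne0$ and $\sum\alpha_n=\sum\alpha_n\lambda_n^2=0$. For large $T_*$ the last term dominates at $t=T_*$, so (T) holds. At $P=(0,1)$ we have $M(P,r)\le Cr^4$, and \eqref{lower} gives $\kappa(C_r(P))\ge1/C$ for all small $r$. As $\kappa(\{P\})=0$, (I) fails, and so does \eqref{growth}.

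$(d)$ \emph{Transversality cannot be omitted from Theorem \ref{T3}.} Take $\phi=0$ and $0\le\varphi(T_*)\in C_c^\infty(\Omega)$. Then $\varphi>0$ in $Q$ and $Z=\emptyset$, so (A) and $(i)$ hold trivially. At a point $(x_0,T_*)$ with $x_0\in\Omega\setminus{\rm supp}\,\varphi(T_*)$, the function $\varphi$ vanishes to infinite order. Changing $u_*$ to $-1$ on $B_r(x_0)\times(T_*-r^2,T_*)$ gives $\cV=o(r^{2N+4})$, so $(iii)$ fails.
\end{example}

\section{Reduced problem}

In the variables $(\tau,\hat y,w)$, processes correspond to the solutions of
\begin{equation}\label{red}
\hat y_t+(1+\tau)A\hat y=F(x,t,\tau,\hat y,w)\ \text{ in }Q,\quad\hat y|_\Gamma=0,\quad\hat y(0)=y_0,\qquad0\le w\le1.
\end{equation}
For a process we write
\[
z=\hat y-y_*,\qquad v=j(w-w_*),\qquad G_0=J-J_*,\qquad G_i=\psi_i(T,y(T)),\qquad G_\mu=\sum_{i\in I}\mu_iG_i.
\]
We work in a small strong neighborhood, in which the constraints with $i\notin I$ are strictly satisfied. Since $F$ is affine in $w$, the mean value theorem gives
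\begin{equation}\label{diff}
z_t+(1+\tau)Az+\tilde cz=\tau\tilde f+\tilde\jmath\,v,
\end{equation}
where $\tilde c-c$, $\tilde f-f$ and $\tilde\jmath-1$ are bounded by $C(|\tau|+\|z\|_\infty)$. Hence, by \eqref{dom},
\begin{equation}\label{zdom}
|z|\le C|\tau|+C\cK_{1+\tau}|v|.
\end{equation}
Next,
\begin{equation}\label{uv}
|\hat u-u_*-v|\le C(|\tau|+|z|).
\end{equation}
By \eqref{zdom}, $\|z\|_1\le C(|\tau|+\|v\|_\beta)$. The same argument applied to the rescaled equation \eqref{P2} gives $\|z\|_1\le C(|\tau|+\|\hat u-u_*\|_\beta)$. Therefore
\begin{equation}\label{equiv}
C^{-1}(|\tau|+\|v\|_\beta)\le|T-T_*|+\|\hat u-u_*\|_\beta\le C(|\tau|+\|v\|_\beta).
\end{equation}

\begin{lemma}\label{expand}
For a process let $v=v'+v''$, with $v''=0$ on $Q_\omega$, and put $\delta=|\tau|+\|z\|_\infty+\|v'\|_\infty$. For each $\mu\in\R^I$ and small $\delta$,
\begin{equation}\label{second}
\begin{split}
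&\big|G_\mu-\ell_\mu(\tau,v)-\tfrac12\cL''_\mu(\tau,z,v')\big|\\
&\qquad\le o_\delta\Big(\tau^2+\|z(T_*)\|_2^2+\|v'\|_2^2+\int_Q(|\varphi_\mu|+1_\omega)z^2\Big)+C\delta\int_Q|\varphi_\mu||v''|.
\end{split}
\end{equation}
In particular,
\begin{equation}\label{first}
|G_\mu-\ell_\mu(\tau,v)|\le C\delta\big(|\tau|+\|z\|_{5/4}+\|z(T_*)\|_2+\|v'\|_2+\|v''\|_\beta\big).
\end{equation}
\end{lemma}
\begin{proof}
Taylor's formula in $(\tau,z,v'/j)$ and the affine dependence of $F$ on $w$ give
\[
z_t+Az+cz=\tau f+v-\tau Az+\tfrac12D^2F(\tau,z,v'/j)^2+R,
\]
with $|R|\le o_\delta(\tau^2+z^2+v'^2)+C\delta|v''|$. Green's formula and \eqref{adj} give
\[
\sum_{i\in I}\mu_i\psi_{i\zeta}z(T_*)+\mu_0\int_Q\hat L_yz=-\int_Q\varphi_\mu(z_t+Az+cz).
\]
We insert these identities into the second-order expansions of the $\psi_i$ and of $\hat L$. The latter does not involve $v''$, and $\hat L_w=1_\omega L_uj$. This yields \eqref{second}. Estimate \eqref{first} follows, because $A\varphi_\mu\in L^5(Q)$ and $|\varphi_\mu|\le C\rho$.
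\end{proof}

\begin{proposition}\label{nec}
Let $\gamma\in\R^I_+$. Suppose that no process in some $L^1$-neighborhood satisfies
\begin{equation}\label{better}
G_i<\gamma_i(\tau^2+\|v\|_\beta^2)\qquad\text{for all }i\in I.
\end{equation}
Then $\Lambda\ne\emptyset$, and for each $d=(\tau,v,\eta)\in\mathcal C_0$ there is $\mu\in\Lambda$ with
\[
\cQ_\mu(d)\ge2(\mu\cdot\gamma)\big(\tau^2+\|v+j\eta\kappa\|_\beta^2\big).
\]
For the assertion $\Lambda\neq\emptyset$ and for directions with $\eta=0$, a weak neighborhood suffices.
\end{proposition}
\begin{proof}
Since $W^{2,1}_p(Q)\subset C(\bar Q)$ and $F$ is affine in $w$, the implicit function theorem solves the equation in \eqref{red} by a $C^1$ map $(\tau,w)\mapsto\hat y$ near $(0,w_*)$ in $\R\times L^p(Q)$. After cutting off $\hat L$ for $w\notin[-1,2]$, the $G_i$ are $C^1$ functions of $(\tau,w)$. By Green's formula, their derivative at $(0,w_*)$ in the direction $(\tau,v/j)$ is $\ell_i(\tau,v)$. So Lemma \ref{MP} applies with $U=\R\times\{0\le w\le1\}$, and its set $\Lambda$ is ours. The corrections $x_n'-x_n$ are $O(\eps_n^2)$ in $\R\times L^\infty(Q)$. If $\Lambda$ were empty, the choice $x_n=(0,w_*)$, $\mathbf b=\mathbf b'=0$ would give \eqref{better}.

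\noindent\textbf{Step 1.} Adjusting the displacement.

Define $\cB:C_c^\infty(O)\to\R^I$ by $\cB\eta=(\int j\varphi_i\eta\,d\kappa)_{i\in I}$. Let $Y$ be its range, $\cR:Y\to C_c^\infty(O)$ a linear right inverse, and $\Pi$ the orthogonal projection onto $Y$. By Lemma \ref{reg}, the maps
\[
\Theta_\eps(\alpha)=\Pi\Big(\eps^{-1}\int j\varphi_i\chi_\eps^{\eta+\cR\alpha}\Big)_{i\in I}
\]
are continuous on the unit ball of $Y$ and converge uniformly to $\cB\eta+\alpha$. Brouwer's theorem, applied to $\alpha\mapsto\alpha+\cB\eta-\Theta_\eps(\alpha)$, gives $\alpha_\eps\to0$ with $\Theta_\eps(\alpha_\eps)=\cB\eta$. If $\eta=0$ we take $\alpha_\eps=0$. Put $\chi_\eps=\chi_\eps^{\eta+\cR\alpha_\eps}$.

If $\lambda\in Y^\perp$, then $\varphi_\lambda$ vanishes on $Z$. So $\varphi_\lambda/\varphi$ is continuous on $O$, and $\int j\varphi_\lambda\chi_\eps=O(\eps^2)$ by \eqref{chi}. Altogether,
\begin{equation}\label{match}
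\int j\varphi_i\chi_\eps=\eps\int j\varphi_i\eta\,d\kappa+O(\eps^2)\qquad(i\in I).
\end{equation}

\noindent\textbf{Step 2.} Expansion.

By \eqref{compl}, $v=0$ a.e. on $O$. Also $w_*=1_{\{\varphi>0\}}$ a.e. on $O$. Hence $x_\eps=(\eps\tau,\,w_*+\eps v/j+\chi_\eps)$ belongs to $U$ for small $\eps$. Let $z_\eps$ be the corresponding state increment. By \eqref{zdom} and \eqref{chi}, $z_\eps/\eps$ is uniformly bounded. By \eqref{diff} and Lemma \ref{conv}, it converges to $z_d$ in $L^2(Q)$, and at $t=T_*$ in $L^2(\Omega)$.

Apply \eqref{second} with $v'=\eps v$, $v''=j\chi_\eps$ and $\delta=O(\eps)$. Together with \eqref{match} it gives $G_i(x_\eps)=\eps\ell_i(\tau,v+j\eta\kappa)+O(\eps^2)$. So there are $\eps_n\to0^+$ and $\mathbf b\in\R^I$ with
\[
G_i(x_{\eps_n})=\eps_n\ell_i(\tau,v+j\eta\kappa)+\eps_n^2\mathbf b_i+o(\eps_n^2)\le\eps_n^2\mathbf b_i+o(\eps_n^2).
\]
For $\mu\in\Lambda$ the last term of \eqref{second} is $O(\eps^3)$. Therefore \eqref{compl} and \eqref{chi} give
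\[
G_\mu(x_\eps)=-\int j\theta_\mu\varphi\chi_\eps+\frac{\eps^2}2\cL''_\mu(\tau,z_d,v)+o(\eps^2)=\frac{\eps^2}2\cQ_\mu(d)+o(\eps^2).
\]
Hence $\mu\cdot\mathbf b=\frac12\cQ_\mu(d)$ for all $\mu\in\Lambda$.

\noindent\textbf{Step 3.} Conclusion.

Put $n_0=\tau^2+\|v+j\eta\kappa\|_\beta^2$. If the assertion were false, Lemma \ref{MP} with $\mathbf b'=n_0\gamma$ would give processes with $\limsup G_i/\eps_n^2<\gamma_in_0$ for all $i\in I$. Their increments satisfy $\tau_n/\eps_n\to\tau$ and $v_n/\eps_n\rightharpoonup v+j\eta\kappa$. Thus $\liminf(\tau_n^2+\|v_n\|_\beta^2)/\eps_n^2\ge n_0$, and \eqref{better} holds for large $n$. These processes eventually lie in any $L^1$-neighborhood, and in any weak neighborhood if $\eta=0$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lsc}
Let $\omega=\emptyset$ and $\Lambda\neq\emptyset$, and let $\varphi=\varphi_{\bar\mu}$ satisfy {\rm(T)} and {\rm(I)}.

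\noindent$(a)$ For $d=(\tau,0,\eta)$ we have $\|\eta\kappa\|_\beta+\|z_d\|_\varphi\le C(|\tau|+\|\eta\|_{L^2(\kappa)})$. In particular, $\max_{\mu\in\Lambda}\cQ_\mu(\tau,0,\eta)$ is defined and continuous on $\R\times L^2(\kappa)$.

\noindent$(b)$ Let $v_n=j(w_n-w_*)$, $0\le w_n\le1$, $E(v_n)\le\eps_n^2$ and $\eps_n\to0^+$. Then there is $\eta\in L^2(\kappa)$ such that, along a subsequence, $v_n/\eps_n\rightharpoonup j\eta\kappa$ and
\[
\liminf_n\eps_n^{-2}\int_Q|\varphi_\mu||v_n|\ge\frac12\int_Zj\theta_\mu\eta^2d\kappa\qquad\text{for all }\mu\in\Lambda.
\]
\end{lemma}
\begin{proof}
$(a)$ The bound for $\|\eta\kappa\|_\beta$ follows from (I) and the Cauchy--Schwarz inequality. The part of $z_d$ due to $\tau f$ is bounded by $C|\tau|$, so let $\tau=0$. For $\eta\in C_c^\infty(O)$, let $z^\eps$ solve \eqref{lin} with $\xi=1$ and $\nu=j\chi_\eps^\eta/\eps$. By \eqref{dom}, Proposition \ref{key}$(c)$ and \eqref{chi}, $\limsup\|z^\eps\|_\varphi^2\le C\int\eta^2d\kappa$. Lemma \ref{conv} and Fatou's lemma give the estimate for $z_d$. They also extend it, by density, to all $\eta\in L^2(\kappa)$. Continuity follows, since $|\varphi_\mu|\le C|\varphi|$ uniformly for $\mu\in\Lambda$.

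$(b)$ By Proposition \ref{key}$(c)$, a subsequence of $\rho^\beta v_n/\eps_n$ converges weakly$^*$ in $C(\bar Q)^*$. Given $\iota>0$, take $K\subset O$ from Proposition \ref{key}$(b)$. Then \eqref{split} with $\eps=\eps_n/\sqrt\iota$ gives $\limsup\|1_{Q\setminus K}v_n\|_\beta/\eps_n\le C\sqrt\iota$. So $v_n/\eps_n\rightharpoonup\nu$ for a measure $\nu$ carried by $O$.

Let $\phi\in C_c^\infty(O)$. Almost everywhere on $O$, the value $w_*+\chi^\phi_{\eps_n}$ maximizes $(\varphi+\eps_n\phi)w$ over $w\in[0,1]$. Hence
\[
(\varphi+\eps_n\phi)\,v_n\le(\varphi+\eps_n\phi)\,j\chi^\phi_{\eps_n}.
\]
Multiply by $\theta_\mu/\eps_n^2$ and integrate over $O$. Since $\theta_\mu\varphi v_n=-|\varphi_\mu||v_n|$, \eqref{chi} gives
\begin{equation}\label{dual}
\liminf_n\eps_n^{-2}\int_Q|\varphi_\mu||v_n|\ge\int\theta_\mu\phi\,d\nu-\frac12\int j\theta_\mu\phi^2d\kappa.
\end{equation}
For $\mu=\bar\mu$ we have $\theta_\mu=1$, and the left-hand side is at most $1$. Replacing $\phi$ by its multiples, we get $|\int\phi\,d\nu|\le C\|\phi\|_{L^2(\kappa)}$. Thus $\nu=j\eta\kappa$ with $\eta\in L^2(\kappa)$. It remains to let $\phi\to\eta$ in $L^2(\kappa)$ in \eqref{dual}.
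\end{proof}

\section{Proof of main results}

\subsection{Proof of Theorem \ref{T1}}

Near a local solution no process has $G_i<0$ for all $i\in I$. So the theorem is Proposition \ref{nec} with $\gamma=0$.\qed

\subsection{Proof of Theorem \ref{T2}}

In this proof $E$ and $\|\cdot\|_\varphi$ are formed with $\varphi=\varphi_\mu$. For a process put
\[
v'=1_\omega v,\qquad v''=v-v',\qquad\eps^2=\tau^2+\|v'\|_2^2+E(v'').
\]
We split the solution of \eqref{diff} as $z=z'+z''$, where $z''$ has right-hand side $\tilde\jmath v''$. By $L^2$ regularity, \eqref{dom} and Proposition \ref{key}$(c)$,
\begin{equation}\label{parts}
\|z'\|_{W_2^{2,1}(Q)}\le C\eps,\qquad\|v''\|_\beta+\|z''\|_\varphi\le C\|v\|_\infty^{1/2}\eps.
\end{equation}
In view of \eqref{uv}, it suffices to prove $\max_{i\in I}G_i\ge\gamma\eps^2$ in a weak neighborhood, for some $\gamma>0$.

Suppose that this fails. Then there are processes with $|\tau_n|+\|z_n\|_\infty+\|v_n\|_\infty\to0$ and $\max_iG_i<\eps_n^2/n$. We have $\eps_n>0$, because otherwise \eqref{parts} shows that the process is the reference one. Along a subsequence, $\tau_n/\eps_n\to\tau$ and $v_n'/\eps_n\to v$ weakly in $L^2(Q)$. Put $d=(\tau,v,0)$. By \eqref{diff} and \eqref{parts}, $z_n'/\eps_n\to z_d$ weakly in $W^{2,1}_2(Q)$, and hence strongly in $C([0,T_*];L^2(\Omega))$. Therefore
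\[
\|z_n/\eps_n-z_d\|_\varphi\to0,\qquad\|v_n''\|_\beta=o(\eps_n).
\]
The weak limit $v$ satisfies $(c_1)$, and \eqref{first} gives $(c_2)$. So $d$ is critical.

Write $\cL''_\mu(\tau,z,v)=\mu_0\int_{Q_\omega}L_{uu}v^2+\cL^0(\tau,z,v)$. Since $F_{ww}=0$, the form $\cL^0$ has no term quadratic in $v$. Hence $\eps_n^{-2}\cL^0(\tau_n,z_n,v_n')\to\cL^0(\tau,z_d,v)$. Because $\|v_n\|_\infty\to0$, for large $n$ we have
\[
\ell_\mu(\tau_n,v_n)=E(v_n'')+\int|S_\mu||v_n'|\ge E(v_n'')+\frac{C_0}2\int|S_\mu|\,v_n'^2.
\]
Now \eqref{second} gives
\begin{equation}\label{contr}
\limsup_n\eps_n^{-2}\Big(2E(v_n'')+\int_{Q_\omega}(\mu_0L_{uu}+C_0|S_\mu|)\,v_n'^2\Big)+\cL^0(\tau,z_d,v)\le0.
\end{equation}
By $(iii)$ the integral is weakly lower semicontinuous, and $S_\mu v=0$ by \eqref{compl}. So $\cL''_\mu(\tau,z_d,v)\le0$, and $(ii)$ gives $d=0$. Then \eqref{contr} and $(iii)$ show that $E(v_n'')+\|v_n'\|_2^2=o(\eps_n^2)$. Since also $\tau_n=o(\eps_n)$, this contradicts the definition of $\eps_n$.\qed

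\subsection{Proof of Theorem \ref{T3}}

The implication $(ii)\Rightarrow(iii)$ is obvious.

\medskip\noindent\textbf{Step 1.} Assertion $(iii)$ implies (I).

By \eqref{equiv}, Proposition \ref{nec} applies with all $\gamma_i$ equal to a small positive number. If growth is assumed only for feasible processes and $\mu_0>0$ on $\Lambda$, it applies with $\gamma_0>0$ and $\gamma_i=0$ for $i\ne0$, and $\min_\Lambda\mu_0>0$. In both cases there is $\gamma'>0$ with
\begin{equation}\label{coerc}
\max_{\mu\in\Lambda}\cQ_\mu(d)\ge\gamma'\big(\tau^2+\|\eta\kappa\|_\beta^2\big)\qquad\text{for all }d=(\tau,0,\eta)\in\mathcal C_0.
\end{equation}
Let $\eta\in C_c^\infty(O)$ and $\eta_n=\eta\cos nt-\cR\cB(\eta\cos nt)$. Then $\cB\eta_n=0$, so $d_n=(0,0,\eta_n)\in\mathcal C_0$. By the Riemann--Lebesgue lemma in $t$, the correction tends to $0$ and $j\eta_n\kappa\rightharpoonup0$. By Lemmas \ref{reg} and \ref{conv}, the $z_{d_n}$ are uniformly bounded and tend to $0$ in measure, in $Q$ and at $t=T_*$. Hence $\cL''_\mu(0,z_{d_n},0)\to0$ uniformly on $\Lambda$. Since $|\cos nt|\ge\frac12(1+\cos2nt)$, passing to the limit in \eqref{coerc} gives
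\[
\Big(\int\rho^\beta|\eta|\,d\kappa\Big)^2\le C\int\eta^2d\kappa,
\]
with $C$ independent of $\eta$. By density and Fatou's lemma this holds for all $\eta\in L^2(\kappa)$. The choice $\eta=\rho^\beta1_K$ gives $\int_K\rho^{2\beta}d\kappa\le C$ for every compact $K\subset O$. This is (I).

\medskip\noindent\textbf{Step 2.} Passing to all critical directions.

Under (I), $\cB$ extends continuously to $L^2(\kappa)$, with the same range $Y$. Let $(\tau,0,\eta)$ be critical and $C_c^\infty(O)\ni\eta_n\to\eta$ in $L^2(\kappa)$. Then $\tilde\eta_n=\eta_n+\cR\cB(\eta-\eta_n)$ tends to $\eta$ and satisfies $\cB\tilde\eta_n=\cB\eta$. So $(\tau,0,\tilde\eta_n)\in\mathcal C_0$. By Lemma \ref{lsc}$(a)$, \eqref{coerc} extends to $(\tau,0,\eta)$, which proves $(i)$. The same approximation and Theorem \ref{T1} give the last assertion of the theorem.

\medskip\noindent\textbf{Step 3.} Assertion $(i)$ implies $(ii)$.

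For a process put $\eps^2=\tau^2+E(v)$. By Proposition \ref{key}$(c)$ and \eqref{zdom},
\begin{equation}\label{apriori}
\|v\|_\beta+\|z\|_\varphi\le C\eps.
\end{equation}
By \eqref{equiv}, it suffices to prove $\max_{i\in I}G_i\ge\gamma\eps^2$ in a strong neighborhood, for some $\gamma>0$. Otherwise there are processes with $\delta_n=|\tau_n|+\|z_n\|_\infty\to0$ and $\max_iG_i<\eps_n^2/n$. As before, $\eps_n>0$. We use Lemma \ref{expand} with $v'=0$. Since $\ell_{\bar\mu}(\tau_n,v_n)=E(v_n)$ and the $G_i$ tend to $0$, \eqref{first} shows that $\eps_n\to0$.

By Lemma \ref{lsc}$(b)$ we may assume that $\tau_n/\eps_n\to\tau$ and $v_n/\eps_n\rightharpoonup j\eta\kappa$. Put $d=(\tau,0,\eta)$. By \eqref{first} and \eqref{apriori}, $G_i=\ell_i(\tau_n,v_n)+o(\eps_n)$. Since $\varphi_i/\rho^\beta\in C(\bar Q)$, it follows that $d$ is critical.

By \eqref{diff} and Lemma \ref{conv}, $\hat z_n=z_n/\eps_n$ tends to $z_d$ in $L^{5/4}(Q)$, and $\hat z_n(T_*)\to z_d(T_*)$ in measure. By \eqref{apriori}, the latter convergence is also weak in $L^2(\Omega)$. For every $\delta>0$, \eqref{zdom} and \eqref{Nest} give
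\[
|\hat z_n|\le C_\delta+C\eps_n^{-1}\cN_\delta v_n.
\]
So Lemma \ref{weighted} shows that the functions $|\varphi|\hat z_n^2$ are uniformly integrable. By Vitali's convergence theorem, $\int|\varphi|(\hat z_n-z_d)^2\to0$. Under (B), the second part of that lemma shows in the same way that $\hat z_n(T_*)\to z_d(T_*)$ strongly in $L^2(\Omega)$. Hence, under either (A) or (B),
\[
\liminf_n\eps_n^{-2}\cL''_\mu(\tau_n,z_n,0)\ge\cL''_\mu(\tau,z_d,0)\qquad(\mu\in\Lambda).
\]
For $\mu\in\Lambda$ we have $|\varphi_\mu|\le C|\varphi|$, so the right-hand side of \eqref{second} is $o(\eps_n^2)$. Consequently
\begin{equation}\label{last}
\liminf_n\eps_n^{-2}\int_Q|\varphi_\mu||v_n|+\frac12\cL''_\mu(\tau,z_d,0)\le0\qquad(\mu\in\Lambda).
\end{equation}
By Lemma \ref{lsc}$(b)$, $\cQ_\mu(d)\le0$ for all $\mu\in\Lambda$, and $(i)$ gives $d=0$. But then $E(v_n)/\eps_n^2\to1$, and \eqref{last} with $\mu=\bar\mu$ reads $1\le0$. This contradiction proves $(ii)$, and with it the growth of $J-J_*$ on feasible processes.\qed

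\end{document}
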